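# Gaussian Models That Need Little Node Regularization: Universality and the Cost of Marginal Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficient node regularization makes Gaussian belief propagation converge to the exact means, but its variances remain approximate. One might hope that accurate variances are cheap when the graph is sparse and little regularization is needed to restore walk-summability. We show that this is false.

For every λ ∈ (0, 1], every k-variate Gaussian with condition number κ is, up to rescaling of its coordinates, a marginal of a model of maximum degree three that is walk-summable after regularization λ. This model has unit diagonal, O(λ^{-1/2}) exp(O(log³ k)) variables and smallest eigenvalue Ω(λ/(κ log⁶ k)).

We deduce a limit on all message passing with T bits per link. Consider unit-diagonal models that need regularization at most λ and have smallest eigenvalue at least γ. If λ/γ ≥ C log⁶ T, then the worst-case relative error in a marginal variance is Ω(T^{-1/2}), the Monte Carlo rate, even at degree three. Conversely, error ε is attainable with ε^{-2+2/(2+λ/γ)} bits per link, up to logarithms and powers of 1/γ. Monte Carlo can therefore be beaten when the regularization is comparable to the smallest eigenvalue, but not when it is larger by a polylogarithmic factor.

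**Keywords:** belief propagation, Gaussian distributions, regularization, walk-summability, inference quality, communication complexity

## 1. Introduction

We study the computation of the marginal variances of a Gaussian vector by local message passing. If the vector has precision matrix $S$, these are the diagonal entries of $\Sigma=S^{-1}$.

Gaussian belief propagation (GaBP) converges on diagonally dominant models (Weiss and Freeman, 2001) and, more generally, on walk-summable models (Malioutov et al., 2006). Other models can be handled by passing messages on $S+\lambda I$ and correcting the means. Johnson et al. (2009) do so with two loops, and Kamper et al. (2018) with one. Kamper et al. (2020) extend the latter algorithm to nodes of arbitrary size and prove that it gives the exact means when λ is large enough. They observe that regularization can also improve the approximate precisions. They leave open how this accuracy depends on λ, and what further regularization parameters could achieve.

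We ask the question for all message-passing algorithms at once. If a model needs only regularization λ to become walk-summable, how accurately can its variances be computed?

The general-purpose benchmark is random probing (Bekas et al., 2007; see also Malioutov et al., 2008), which needs on the order of $\varepsilon^{-2}$ linear solves for error ε. Structure can help. Feedback message passing is exact when a few nodes break all cycles (Liu et al., 2012). For certain well-conditioned diagonally dominant systems, sequential algorithms have cost proportional to $\varepsilon^{-1}$ (Dwaraknath et al., 2023) or $\varepsilon^{-2/3}$ (Kwok et al., 2025). A model of degree three that is almost walk-summable looks like another favorable case.

Our main theorem shows that such models contain every Gaussian as a marginal, with only a polylogarithmic loss in conditioning for fixed λ. A dense node of arbitrary size can be replaced by a sparse network without adding links to other nodes. We use this to prove that the Monte Carlo exponent is optimal for these models, in the worst case over variables, once λ exceeds the smallest eigenvalue by a polylogarithmic factor. We also give an algorithm with a better exponent whenever this ratio is bounded, including on models that are not walk-summable.

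The closest structural result is that of Kyng and Zhang (2017). They reduce general linear systems to slight generalizations of Laplacian systems, with nearly linear size and a polynomial loss in the condition number. We need the opposite trade-off, since a polynomial loss would make the means expensive too.

Our construction rests on the phenomenon behind the recent positive results on the unitary synthesis problem of Aaronson and Kuperberg (2007), due to OpenAI (2026) and Nehoran et al. (2026). Proposition 1 below is a real, exact, rescaled version of that phenomenon. We claim no priority for it, or for the idea of recursing on label-controlled smaller unitaries (see the exposition by He et al., 2026). We give a self-contained proof of the version that we need.

On the communication side, Luo and Tsitsiklis (1993) treat the exact two-party computation of an entry of an inverse. Our approximate two-party bound is a variant of the gap-Hamming arguments of Chakrabarti and Regev (2012), Vidick (2012) and Sherstov (2012). On its own, it concerns dense models that are far from walk-summable.

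The paper has four further parts:

1. Section 2 defines the setting and states the results.
2. Section 3 proves the universality theorem.
3. Section 4 proves the lower bound for variances.
4. Section 5 gives the algorithm.

## 2. Preliminaries

### 2.1. Terminology

Variables $u\ne v$ are *linked* if $S_{uv}\neq0$. The *degree* of a model is the largest number of links at a variable. A *node* is a cluster of variables, and $S_{ij}$ denotes the block of $S$ belonging to nodes $i$ and $j$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho$ for the spectral radius and $|A|$ for the entrywise absolute value. Logarithms are natural unless indicated. The letters $c$ and $C$ denote positive absolute constants, which may change between statements.

### 2.2. Regularization and Walk-summability

A precision matrix $S$ with unit diagonal is walk-summable if $\rho(|I-S|)<1$. Thus $S+\lambda I$ is walk-summable exactly when $\rho(|I-S|)<1+\lambda$.

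**Definition 1** For $\lambda\in[0,1]$ and $\gamma\in(0,1]$, let $\mathcal M(\lambda,\gamma)$ be the set of symmetric matrices $S$ with unit diagonal such that
$$\rho(|I-S|)\le1+\lambda,\qquad S\succeq\gamma I .$$
We call $\nu=\lambda/\gamma$ the *slowdown* of the class.

The name reflects the role of this ratio for the means. If γ is the smallest eigenvalue of $S$, the outer loop of Johnson et al. (2009) contracts by the factor $\nu/(1+\nu)$. For fixed $S$ and $\lambda\to\infty$, the single-loop factor is $1-1/\nu+O(\lambda^{-2})$ (Kamper et al., 2020, Corollary 2).

### 2.3. Message-passing Algorithms

Each variable is a processor. It knows its label, its row of $S$, the number of variables, λ and γ. The algorithm runs for a prescribed number of synchronous rounds. In each round, every variable sends a bit string of prescribed length along each of its links. Local computations are arbitrary Borel maps, and shared randomness is allowed.

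The algorithm *uses $T$ bits per link* if the number of rounds times the message length is at most $T$. At the end, variable $u$ reports an estimate $\hat v_u$. The *error* on $S$ is
$$\max_u\Big(\mathbb E\,(\hat v_u/\Sigma_{uu}-1)^2\Big)^{1/2}.$$

This model includes finite-precision GaBP with any locally computed damping or regularization, even if the parameters vary between variables and iterations.

### 2.4. Main Results

**Theorem 1 (Universality)** *Let $\kappa^{-1}I\preceq S\preceq I$ and $\lambda\in(0,1]$. Suppose the variables are divided into nodes $\mathcal C_1,\dots,\mathcal C_p$ of size at most $d$, where $d\ge2$, and each variable has at most one link leaving its node. There is a unit-diagonal precision matrix $\tilde S$ on at most $p\lambda^{-1/2}\exp(C\log^3d)$ variables, including the original ones, with the following properties.*

1. *The original variables have covariance $\Delta S^{-1}\Delta$ for a positive diagonal matrix $\Delta$.*
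2. *The degree of $\tilde S$ is at most three, and $\tilde S+\lambda I$ is walk-summable.*
3. *The smallest eigenvalue of $\tilde S$ is at least $\lambda/(C\kappa\log^6d)$.*
4. *The variables form groups $V_i\supseteq\mathcal C_i$, with as many links between $V_i$ and $V_j$ as between $\mathcal C_i$ and $\mathcal C_j$. Once the nodes, λ, $d$ and the off-diagonal blocks of $S$ are fixed, so are $\Delta$ and the groups, and the rows of $\tilde S$ in $V_i$ are Borel functions of $S_{ii}$ alone.*

For $p=1$ the condition on links is empty, so the theorem applies to every nondegenerate Gaussian. It fails for $\lambda=0$, because marginals of walk-summable models are walk-summable (Malioutov et al., 2006).

**Theorem 2 (Lower bound)** *Let $T\ge2$ be an integer, let $\lambda\in(0,1]$, and suppose $\lambda/\gamma\ge C\log^6T$. Every algorithm using $T$ bits per link has error at least $10^{-3}T^{-1/2}$ on some model in $\mathcal M(\lambda,\gamma)$. This model has degree at most three and at most $\lambda^{-1/2}\exp(C\log^3T)$ variables.*

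**Theorem 3 (Upper bound)** *For every integer $N\ge2$ there is an algorithm for the $k$-variable models in $\mathcal M(\lambda,\gamma)$, of any degree, that uses $O(N\gamma^{-1}\log^3(kN/\gamma))$ bits per link and has error*
$$O\Big(\gamma^{-1}(\log N)\,N^{-\frac12-\frac1{2(1+\nu)}}\Big).$$

The two bounds are easiest to compare when $1/\gamma$ and $\log k$ are polylogarithmic in the accuracy.

**Corollary 1** *Let $\varepsilon\to0$ and $\gamma=\log^{-7}(1/\varepsilon)$. Let $T^*$ be the least number of bits per link that guarantees error ε on the models in $\mathcal M(\lambda,\gamma)$ with $\log k\le\log^4(1/\varepsilon)$.*

1. *If $\lambda=\nu\gamma$ for a fixed $\nu\ge0$, then $T^*\le\varepsilon^{-2+2/(2+\nu)}\log^{C}(1/\varepsilon)$.*
2. *If $C/\log(1/\varepsilon)\le\lambda\le1$, then $c\,\varepsilon^{-2}\le T^*\le\varepsilon^{-2}\log^C(1/\varepsilon)$.*

*Both statements also hold when the degree is restricted to at most three.*

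**Proof** Solve for $N$ in Theorem 3, and apply Theorem 2 with $T=\lfloor10^{-7}\varepsilon^{-2}\rfloor$. ∎

In both cases, Richardson iteration computes the means for a bounded potential vector with only polylogarithmically many bits per link.

## 3. Universality

The proof of Theorem 1 has three steps, followed by a converse:

- Section 3.1 writes any matrix of norm at most 1/2 as a corner of a short product of sparse orthogonal matrices.
- Section 3.2 turns this product into a Gaussian model of degree three.
- Section 3.3 subdivides the links to reduce the required regularization to λ.
- Section 3.4 shows that the slowdown must grow with the dimension.

### 3.1. Shallow Orthogonal Circuits

**Definition 2** A *layer* is an orthogonal matrix that becomes block diagonal, with blocks of order at most two, after separate permutations of its rows and columns. A matrix has a *circuit of width $n$ and depth $\ell$* if it is the top-left corner of a product of $\ell$ layers of order $n$.

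Width and depth can always be increased. Transposing a matrix, or permuting its rows and columns, costs nothing. We use four further rules.

1. **Direct sums.** Widths add, and the depth is the largest of the depths.
2. **Products.** Widths add and depths add. Run the circuits on disjoint coordinates, and between them swap the outputs of the first with the inputs of the second.
3. **Elementary matrices.** A unit vector in $\mathbb R^a$ has width $a$ and depth $O(\log 2a)$, by a binary tree of rotations. The normalized Walsh–Hadamard matrix of order $2^j$ has width $2^j$ and depth $j$.
4. **Convex combinations.** A convex combination of $j\ge2$ square matrices $M_t$ of width $n$ and depth $\ell$ has width $3jn$ and depth $\ell+O(\log j)$. It equals $(v^\top\otimes I)(\bigoplus_tM_t)(v\otimes I)$, where $v$ contains the square roots of the weights.

**Proposition 1** *For $d\ge2$, every real $d\times d$ matrix of norm at most 1/2 has a circuit of depth $O(\log^3d)$ and width $\exp(O(\log^3d))$.*

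Let $\mathcal Z(a,b)$ be the set of orthogonal matrices of order $a$ that have a zero $b\times b$ submatrix. The first lemma shows that such a zero block lowers the dimension by $b$. The second shows that creating it costs only $O((b/a)^2)$ in norm.

**Lemma 1** *Let $U\in\mathcal Z(a,b)$ with $b\ge1$, and let $J$ be the power of two with $b<J\le2b$. Then*
$$U=F^\top(\Theta_1\oplus\dots\oplus\Theta_J)E,$$
*where each $\Theta_s$ is orthogonal of order $a-b$, and $E$ and $F$ have circuits of width $2J(a-b)$ and depth $O(\log a)$.*

**Proof** After permutations, $U=\begin{pmatrix}A&B\\ D&0\end{pmatrix}$. Orthogonality gives
$$A^\top A+D^\top D=I,\quad A^\top B=0,\quad AD^\top=0,\quad B^\top B=DD^\top=I.$$
Take distinct nonconstant Walsh functions $\chi_1,\dots,\chi_b$ on $\{1,\dots,J\}$. Put $Z_s=\operatorname{diag}(\chi_1(s),\dots,\chi_b(s))$ and
$$\Theta_s=A+BZ_sD,\qquad E(x,y)=J^{-1/2}(x+D^\top Z_sy)_s,\qquad F(x,y)=J^{-1/2}(x+BZ_sy)_s.$$
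The identities above give $\Theta_s^\top\Theta_s=I$ and
$$\Theta_s(x+D^\top Z_sy)=(Ax+By)+BZ_s(Dx).$$
Thus $(\bigoplus_s\Theta_s)E=FU$. Since $\sum_sZ_s=0$, we also have $F^\top F=I$, which proves the factorization.

To implement $E$, form $J$ slots of dimension $a-b$. Place $x$ in the slot of the constant Walsh function. Place $y_j$ times the $j$th row of $D$, which is a unit vector, in the slot of $\chi_j$. Then apply the Walsh–Hadamard transform across the slots. Rules 1–3 give the stated width and depth. The same construction with the columns of $B$ implements $F$. ∎

**Lemma 2** *Let $1\le b\le a/6$ and $\alpha=b/a$. Every $a\times a$ matrix of norm at most $1-16\alpha^2$ lies in the convex hull of $\mathcal Z(a,b)$.*

**Proof** Let $G=KU$ be a polar decomposition of an arbitrary matrix, with $K\succeq0$ and $U$ orthogonal. The maximum of $\operatorname{tr}(G^\top M)$ over $\|M\|\le1$ is $\operatorname{tr}K$. Since $\mathcal Z(a,b)$ is compact, separation reduces the lemma to finding an orthogonal $O$ with
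$$OU\in\mathcal Z(a,b),\qquad\operatorname{tr}(KO)\ge(1-16\alpha^2)\operatorname{tr}K.$$

Choose $b$ columns of $U$ uniformly at random, and let $P$ project onto their span. Independently, let $Q$ project onto $b$ uniformly chosen coordinates. Then $\mathbb EP=\mathbb EQ=\alpha I$, so
$$\mathbb E\,PQP=\mathbb E\,QPQ=\alpha^2I.\tag{1}$$
Choose an orthonormal basis $y_1,\dots,y_b$ of the range of $P$ such that $y_i^\top Qy_j=s_i^2\delta_{ij}$, with $s_i\in[0,1]$.

The eigenvectors of $K$ with eigenvalue at most $2\operatorname{tr}K/a$ span a space of dimension at least $a/2$. Since $a/2-2b\ge b$, this space contains orthonormal vectors $f_1,\dots,f_b$ orthogonal to the ranges of $P$ and $Q$. Put
$$z_i=y_i-Qy_i+s_if_i.$$
Then
$$Qz_i=0,\qquad z_i^\top z_j=\delta_{ij},\qquad y_i^\top z_j=(1-s_i^2)\delta_{ij}.$$
The spaces $\operatorname{span}(y_i,z_i)$ are therefore mutually orthogonal, and $z_i=y_i$ when $s_i=0$. Let $O$ rotate $y_i$ to $z_i$ in each plane with $s_i>0$, and fix the orthogonal complement of these planes. Then $QOP=0$, so $OU\in\mathcal Z(a,b)$. If $\Pi_i$ projects onto the $i$th plane, then
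$$I-\tfrac12(O+O^\top)=\sum_is_i^2\Pi_i.$$

The unit vector $w_i=(Qy_i-s_if_i)/(\sqrt2s_i)$ lies in that plane, and $y_i^\top w_i=s_i/\sqrt2$. On the plane, $y_iy_i^\top+w_iw_i^\top$ thus has eigenvalues $1\pm s_i/\sqrt2\ge1/4$. Also,
$$s_i^2w_iw_i^\top\preceq Qy_iy_i^\top Q+s_i^2f_if_i^\top.$$
Summing over $i$ gives
$$\sum_is_i^2\Pi_i\preceq4\Big(PQP+QPQ+\sum_is_i^2f_if_i^\top\Big).$$
Because $\sum_is_i^2=\operatorname{tr}(PQP)$, we obtain
$$\operatorname{tr}K-\operatorname{tr}(KO)\le4\Big(\operatorname{tr}(KPQP)+\operatorname{tr}(KQPQ)+\frac{2\operatorname{tr}K}{a}\operatorname{tr}(PQP)\Big).$$
By (1), the right side has expectation $16\alpha^2\operatorname{tr}K$. Some choice of $P$ and $Q$ therefore works. ∎

**Proof of Proposition 1** Put $\alpha_*=1/(32\log d)<1/6$ and $a_0=d$. While $a_t\ge1/\alpha_*$, define
$$b_t=\lfloor\alpha_*a_t\rfloor,\qquad\alpha_t=b_t/a_t\in[\alpha_*/2,\alpha_*],\qquad a_{t+1}=a_t-b_t.$$
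Since $\prod_t(1-\alpha_t)\ge1/d$, we have $\sum_t\alpha_t\le\log d$. Hence there are at most $64\log^2d$ steps, and
$$\prod_t(1-16\alpha_t^2)\ge1-16\alpha_*\log d=\tfrac12.\tag{2}$$

At the final order $a<32\log d$, Givens elimination writes every orthogonal matrix as a product of at most $a^2$ layers. Every matrix of norm at most one is a convex combination of orthogonal matrices, and $a^2+1$ terms suffice by Carathéodory's theorem. All these matrices thus have depth $O(\log^2d)$ and width $O(d^3)$.

Now work backwards. Suppose all matrices of order $a_{t+1}$ and norm at most η have width $n$ and depth $\ell$. Apply this to the matrices $\eta\Theta_s$ of Lemma 1. For each $U\in\mathcal Z(a_t,b_t)$, the matrix $\eta U$ then has width $5a_tn$ and depth $\ell+O(\log d)$. By Lemma 2, Carathéodory's theorem and Rule 4, every matrix of order $a_t$ and norm at most $\eta(1-16\alpha_t^2)$ has width $30d^3n$ and depth $\ell+O(\log d)$. Iterating and using (2) finishes the proof. ∎

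For fixed width and depth, the circuits form a compact set on which the corner is continuous. Taking the lexicographically first circuit therefore gives a Borel choice.

### 3.2. Replacing a Node by a Sparse Network

Let $S$ be as in Theorem 1 and put $M_i=(I-S_{ii})/2$, so that $\|M_i\|\le1/2$. Proposition 1 gives circuits for all the $M_i$ with a common width $n$ and depth $\ell$. Insert an identity layer between consecutive layers, and put $m=2\ell=O(\log^3d)$.

Fix a node $i$ and call its resulting layers $L_1,\dots,L_{m-1}$. Put $U_1=I$ and $U_{t+1}=L_tU_t$. If $E$ consists of the first $|\mathcal C_i|$ columns of $I_n$, then $E^\top U_mE=M_i$.

We encode the circuit as in the clock constructions of Kitaev et al. (2002) and Harrow et al. (2009). Introduce $m$ slices of $n$ new variables. Give them the symmetric block tridiagonal precision matrix $G$ with $G_{tt}=I$ and $G_{t+1,t}=-L_t/2$. Conjugation by $\bigoplus_tU_t$ turns $G$ into $n$ copies of the path matrix with diagonal 1 and off-diagonal $-1/2$. Hence $G\succ0$, and
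$$(G^{-1})_{st}=\frac{2\min(s,t)\,(m+1-\max(s,t))}{m+1}\,U_sU_t^\top,\qquad\|G^{-1}\|\le\frac{(m+1)^2}{2}.\tag{3}$$
Let $B$ be the block column equal to $E/2$ in slices 1 and $m$, and to zero elsewhere.

Define a matrix $\hat S$ as follows. On $\mathcal C_i$ and its new variables, it equals
$$\begin{pmatrix}\big(1-\frac1{2(m+1)}\big)I&-B^\top\\-B&G\end{pmatrix}.$$
Between original variables $u,v$ in different nodes, it equals $S_{uv}/(2(m+1))$. All other entries vanish.

**Lemma 3** *The matrix $\hat S$ has degree at most three, diagonal entries in $(0,1]$ and absolute off-diagonal row sums at most two. Its Schur complement on the original variables is $S/(2(m+1))$, and*
$$\hat S\succeq\frac{I}{3(m+1)^2\kappa}.$$

**Proof** An original variable has two links to the slices and at most one to another node. A new variable has at most two links from a circuit layer. It has at most one more, from an identity layer or to an original variable. Every off-diagonal entry has absolute value at most 1/2. This proves the first sentence.

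By (3) and the symmetry of $M_i$,
$$B^\top G^{-1}B=\frac{mI+M_i}{m+1}.$$
Subtracting this from $(1-\frac1{2(m+1)})I$ leaves $S_{ii}/(2(m+1))$. This gives the Schur complement and shows that $\hat S\succ0$.

Slice $t$ of $G^{-1}B$ equals
$$\frac{m+1-t}{m+1}\,U_tE+\frac t{m+1}\,U_tU_m^\top E,$$
which has norm at most one. Thus $\|G^{-1}B\|^2\le m$ for every node. The block inverse formula gives
$$\|\hat S^{-1}\|\le(1+m)\cdot2(m+1)\kappa+\tfrac12(m+1)^2\le3(m+1)^2\kappa.\qquad∎$$

### 3.3. Reducing the Regularization

We now spread the failure of diagonal dominance thinly along paths. The calculation is a discrete form of the reduction of equilateral networks (von Below, 1985).

Put $h=\lceil3/\sqrt\lambda\rceil$ and $\omega=\pi/(2h)$. Replace each link $e=uv$ of $\hat S$ by a path with $h-1$ new variables $z_1,\dots,z_{h-1}$. Write $\hat S_{uv}=-\sigma_ew_e$, with $w_e>0$ and $\sigma_e=\pm1$. With $z_0=x_u$ and $z_h=\sigma_ex_v$, define
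$$\mathcal E_e=w_e\sum_{t=1}^h\big[(z_{t-1}^2+z_t^2)\cos\omega-2z_{t-1}z_t\big].$$
Let $K$ be the matrix of the quadratic form
$$\mathcal E=\sin\omega\sum_u\hat S_{uu}x_u^2+\sum_e\mathcal E_e.$$
Let $D$ be the diagonal of $K$, and put $\tilde S=D^{-1/2}KD^{-1/2}$.

**Lemma 4** *The Schur complement of $K$ on the variables of $\hat S$ is $(\sin\omega)\hat S$. If $\hat\gamma$ is the smallest eigenvalue of $\hat S$, then*
$$\rho(|I-\tilde S|)<1+\lambda,\qquad\tilde S\succeq\frac{\lambda\hat\gamma}{144}I.$$

**Proof** Each diagonal entry of $K$ is at least $\cos\omega$ times the absolute off-diagonal sum of its row. Since $|I-\tilde S|$ is similar to $D^{-1}|D-K|$,
$$\rho(|I-\tilde S|)\le\frac1{\cos\omega}\le\frac1{1-\pi^2\lambda/72}<1+\lambda.$$

On each path, write
$$z_t=z_0\cos(\omega t)+z_h\sin(\omega t)+\zeta_t,\qquad\zeta_0=\zeta_h=0.$$
The trigonometric part satisfies the stationarity equations $z_{t-1}+z_{t+1}=2z_t\cos\omega$. It therefore has no cross term with ζ in $\mathcal E_e$. Its own contribution is
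$$-2w_ez_0z_h\sin\omega=2\hat S_{uv}x_ux_v\sin\omega.$$
The contribution of ζ is at least
$$2w_e(\cos\omega-\cos2\omega)\|\zeta\|^2\ge3w_eh^{-2}\|\zeta\|^2.$$
This proves the Schur complement formula. Since $\sin\omega\ge1/h$, it also gives
$$\mathcal E\ge\frac{\hat\gamma}h\|x\|^2+\frac3{h^2}\sum_ew_e\|\zeta_e\|^2.\tag{4}$$

On the other hand, $z_t^2\le2(x_u^2+x_v^2)+2\zeta_t^2$. By the bounds in Lemma 3, the quadratic form of $D$ is at most
$$(3+8h)\|x\|^2+4\sum_ew_e\|\zeta_e\|^2.\tag{5}$$
We have $3\le h\le4/\sqrt\lambda$ and $\hat\gamma\le1$. The ratio of (4) to (5) is therefore at least $\hat\gamma/(9h^2)\ge\lambda\hat\gamma/144$. ∎

**Proof of Theorem 1** Lemmas 3 and 4 give properties 1–3, with
$$\Delta_{uu}^2=2(m+1)D_{uu}/\sin\omega.$$
There are $O(pmnh)$ variables, which is within the stated bound.

Let $V_i$ contain $\mathcal C_i$, its slices and the paths that replace their links. Divide each path between different nodes at a link joining two interior variables, which exists because $h\ge3$. For an original variable $u$, the entry $D_{uu}$ depends only on $m$, ω and the link leaving its node. Hence Δ and all entries on the paths between nodes are independent of the diagonal blocks of $S$. The other entries in the rows of $V_i$ depend on those blocks only through $S_{ii}$. Finally, pad each group to a fixed size with isolated variables. This gives property 4. ∎

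### 3.4. The Slowdown Must Grow

**Proposition 2** *Let $k\ge2$ be a power of two, let $W$ be the symmetric normalized Walsh–Hadamard matrix of order $k$, and put $S^{-1}=I+W/2$. If a model $\tilde S\in\mathcal M(\lambda,\gamma)$ has a marginal covariance $\Delta S^{-1}\Delta$ with Δ positive diagonal, then $\sqrt k\le(6/\gamma)^{\nu+2}$.*

**Proof** A unit-diagonal precision matrix gives variances of at least one, so $\Delta_{uu}^2\ge2/3$. Split $\tilde S^{-1}=\int_0^\infty e^{-t\tilde S}dt$ at time τ. The entrywise absolute value of the first part has norm at most $\tau e^{\lambda\tau}$. The second part has norm at most $e^{-\gamma\tau}/\gamma$. The entries of $W$ are $\pm k^{-1/2}$ and its trace is zero, so
$$\frac k2=\operatorname{tr}(WS^{-1})\le\frac32\Big(\sqrt k\,\tau e^{\lambda\tau}+\frac{ke^{-\gamma\tau}}\gamma\Big).$$
Taking $\tau=\gamma^{-1}\log(6/\gamma)$ gives $\sqrt k\le6\tau(6/\gamma)^\nu\le(6/\gamma)^{\nu+2}$. ∎

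Here $S$ has condition number three. For fixed $\lambda>0$, the slowdown needed to represent it lies between $\Omega(\log k/\log\log k)$ and $O(\log^6k)$.

## 4. A Lower Bound for Marginal Variances

We first construct a hard model with two large nodes, and then apply Theorem 1.

### 4.1. Estimating Many Inner Products

Let $g$ be the standard Gaussian measure on $r\times r$ matrices, where $r\ge2$. The set $\mathcal G=\{A:\|A\|\le3\sqrt r\}$ satisfies $g(\mathcal G)\ge1-e^{-r/2}\ge1/2$ (Davidson and Szarek, 2001). Two parties hold independent matrices $A$ and $B$ drawn from $g(\cdot\mid\mathcal G)$, with rows $a_j$ and $b_j$.

**Lemma 5** *Suppose the parties deterministically exchange $t$ bits. Let $\phi_j$ be a bounded function of $A$ and the transcript, and $\psi_j$ a bounded function of $B$ and the transcript. Then*
$$\sum_{j=1}^r\mathbb E\,(a_j^\top b_j-\phi_j-\psi_j)^2\ge\frac{r^2-8(t+2)}4.$$

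**Proof** The inputs that produce a given transcript form a rectangle $\mathcal A\times\mathcal B\subseteq\mathcal G\times\mathcal G$. Given the transcript, $A$ and $B$ are independent. Their Kullback–Leibler divergences from $g$ are $-\log g(\mathcal A)$ and $-\log g(\mathcal B)$. The transcript has probability $g(\mathcal A)g(\mathcal B)/g(\mathcal G)^2$ and entropy at most $t\log2$. Therefore
$$\mathbb E[-\log g(\mathcal A)-\log g(\mathcal B)]\le(t+2)\log2.\tag{6}$$

Let $\Gamma_j$ and $\Lambda_j$ be the conditional covariance matrices of $a_j$ and $b_j$. Divergence from a product measure is at least the sum of the marginal divergences. Also, Gaussians maximize entropy for a given covariance. Hence a vector whose covariance has eigenvalues $s_i$ has divergence at least
$$\tfrac12\sum_i(s_i-1-\log s_i)$$
from the standard Gaussian. Every term is nonnegative, and each $s_i<1/2$ contributes more than $(\log2)/8$. Let $n_j$ count the eigenvalues below 1/2 in $\Gamma_j$ and $\Lambda_j$ together. By (6),
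$$\mathbb E\sum_jn_j\le8(t+2).$$

We have $\Gamma_j\succeq P/2$ and $\Lambda_j\succeq Q/2$ for projections whose ranks sum to $2r-n_j$. Thus
$$\operatorname{tr}(\Gamma_j\Lambda_j)\ge\tfrac14\operatorname{tr}(PQ)\ge\tfrac14(r-n_j).$$

Let $\bar a_j$ and $\bar b_j$ be the conditional means. Given the transcript, $(a_j-\bar a_j)^\top(b_j-\bar b_j)$ is orthogonal to every function of $A$ alone and every function of $B$ alone. It differs from $a_j^\top b_j-\phi_j-\psi_j$ by a sum of such functions, and its second moment is $\operatorname{tr}(\Gamma_j\Lambda_j)$. Summing over $j$ and averaging over transcripts proves the lemma. ∎

### 4.2. Proof of Theorem 2

Put $r=80T$, $\tilde A=A/(3\sqrt r)$ and $\tilde B=B/(3\sqrt r)$. For independent standard Gaussian vectors $\xi_1,\dots,\xi_5\in\mathbb R^r$, define
$$x_1=\xi_1,\quad x_2=x_1+\xi_2,\quad x_3=\tilde Bx_2+\xi_3,\quad x_4=x_3+\xi_4,\quad x_5=\tilde Ax_1+x_4+\xi_5.$$
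Then $x_5=(\tilde A+\tilde B)\xi_1+\tilde B\xi_2+\xi_3+\xi_4+\xi_5$. Its $j$th coordinate has variance
$$v_j=3+\frac{\|a_j\|^2+2\|b_j\|^2+2a_j^\top b_j}{9r}\in[3,8].\tag{7}$$

The joint precision matrix is $(I-Y)^\top(I-Y)$, where $Y$ contains the coefficients of the recursion. Since $\|Y\|\le2$ and $Y^5=0$, we have $\|I-Y\|\le3$ and $\|(I-Y)^{-1}\|\le31$. Let $S$ be one ninth of this precision matrix, so that $93^{-2}I\preceq S\preceq I$.

Take the nodes $\mathcal C_1=(x_1,x_4,x_5)$ and $\mathcal C_2=(x_2,x_3)$. The block $S_{11}$ depends only on $A$, and $S_{22}$ only on $B$. The block $S_{12}$ is constant. Its $2r$ links match $x_1$ with $x_2$ and $x_4$ with $x_3$.

Apply Theorem 1 with $d=3r$. The resulting $\tilde S$ has the required degree and size. It belongs to $\mathcal M(\lambda,\gamma)$ when $\lambda/\gamma\ge C\log^6T$.

Run any algorithm with $T$ bits per link on $\tilde S$, and fix its randomness. By property 4, the holder of $A$ can simulate $V_1$ and the holder of $B$ can simulate $V_2$. They exchange $t\le4rT$ bits, so $8(t+2)\le r^2/2$.

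The first party undoes the known rescaling of $x_5$ and clips the resulting variance estimates to $[3,8]$. This cannot increase their relative errors. Call the results $\hat v_j$. By (7),
$$v_j-\hat v_j=\frac2{9r}\,(a_j^\top b_j-\phi_j-\psi_j),$$
where $\psi_j=-\|b_j\|^2$ and $\phi_j$ is a bounded function of $A$ and the transcript. Lemma 5 gives
$$\frac1r\sum_j\mathbb E\,(\hat v_j/v_j-1)^2\ge\frac1{64}\cdot\frac4{81r^2}\cdot\frac r8>\frac{10^{-6}}T.$$
This remains true after averaging over the algorithm's randomness. Hence the bound holds for some fixed $A$, $B$ and $j$. ∎

The proof charges only for the links between $V_1$ and $V_2$. The bound therefore persists if variables within either group are merged into nodes of any size, with the same budget per link.

## 5. Beating Monte Carlo at Bounded Slowdown

We split Σ into a part with small absolute walk-sums and a part with small spectral norm. The diagonal of each is estimated by the hashing and median method of Charikar et al. (2004). A related use of hashing appears in Dwaraknath et al. (2023).

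**Proof of Theorem 3** Put $Q=I-S/3$. Since $\gamma I\preceq S\preceq3I$,
$$\|Q\|\le e^{-\gamma/3},\qquad\rho(|Q|)\le1+\lambda/3\le e^{\lambda/3}.$$
Define
$$\theta=\frac1{2(1+\nu)},\qquad L=\Big\lceil\frac{3\log N}{2(\lambda+\gamma)}\Big\rceil,\qquad H=\frac13\sum_{t<L}Q^t,\qquad F=\frac13\sum_{t\ge L}Q^t.$$
Then $\Sigma=H+F$ and $\|F\|\le\gamma^{-1}N^{-\theta}$.

*Weights.* Let $\beta=e^{\lambda/3+1/L}$ and $t_0=\lceil L\log k\rceil$. The variables first compute
$$w=\sum_{t=0}^{t_0}(|Q|/\beta)^t\mathbf 1.$$
Every entry of $(|Q|/\beta)^{t_0+1}\mathbf 1$ is at most $e^{-t_0/L}\sqrt k\le1$. Hence $|Q|w\le\beta w$, and
$$|H|w\le\tfrac13L\beta^Lw\le2LN^{1/2-\theta}w.\tag{8}$$

*Estimator.* Each variable $u$ independently draws a uniform color $c_u\in\{1,\dots,N\}$ and a uniform sign $\sigma_u$. Let Ω be the $k\times N$ matrix whose row $u$ has $\sigma_u$ in column $c_u$ and zeros elsewhere. Variable $u$ computes
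$$X_u=\sigma_u\big[w_u^{-1}H\operatorname{diag}(w)\Omega+F\Omega\big]_{u,c_u}.$$
Its error is
$$X_u-\Sigma_{uu}=\sum_{v\ne u}\mathbf 1\{c_v=c_u\}\,\sigma_u\sigma_v\Big(H_{uv}\frac{w_v}{w_u}+F_{uv}\Big).$$
By (8), the part involving $H$ has expected absolute value at most $2LN^{-1/2-\theta}$. The part involving $F$ has second moment at most $\|F\|^2/N$. Therefore
$$\mathbb E|X_u-\Sigma_{uu}|\le\eta:=(2L+\gamma^{-1})N^{-1/2-\theta}.$$

By Markov's and Hoeffding's inequalities, the median of $O(\log N)$ independent repetitions is within $4\eta$ of $\Sigma_{uu}$, except with probability $N^{-2}$. Clip it to $[1,1/\gamma]$, an interval that contains $\Sigma_{uu}$. The mean squared error is then at most $16\eta^2+\gamma^{-2}N^{-2}\le17\eta^2$. Since $\Sigma_{uu}\ge1$, the same bound holds for the relative error.

*Cost.* Put $\Lambda=\log(kN/\gamma)$. Computing $w$ sends $O(\Lambda^2/\gamma)$ numbers per link. Truncating the series for $F$ after $O(\Lambda/\gamma)$ terms changes $X_u$ by at most $1/N$. Each repetition then sends $O(N\Lambda/\gamma)$ numbers per link.

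Both $Q$ and $|Q|/\beta$ are contractions, and $1\le w_u\le(t_0+1)\sqrt k$. All transmitted numbers, and the amplification of their rounding errors, are thus bounded by a polynomial in $kN/\gamma$. Words of $O(\Lambda)$ bits keep the further error below $1/N\le\eta$. The total cost is $O(N\Lambda^3/\gamma)$ bits per link. ∎

## 6. Conclusion and Further Research

Models of degree three that need arbitrarily little regularization contain every Gaussian as a marginal, at a slowdown of $O(\kappa\log^6k)$. Consequently, once the slowdown reaches $C\log^6T$, no message-passing algorithm with $T$ bits per link improves on the Monte Carlo rate for the worst marginal variance. This covers any local rule for choosing multiple regularization parameters. At bounded slowdown, a better exponent is possible.

Several questions remain open:

- The hard models have quasi-polynomial size. The lower bound concerns their worst variable and does not bound the average over all variables.
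- For fixed slowdown, we do not claim that the exponent in Theorem 3 is optimal, and we have not optimized its dependence on γ.
- A gap remains between the slowdowns $\log k/\log\log k$ and $\log^6k$ in Proposition 2 and Theorem 1.
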